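\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{egervary}{Egerv\'ary's theorem}
\newtheorem*{rado}{Rado's theorem}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\vect}[1]{\bm{#1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vex}{vex}
\let\leq\leqslant
\let\geq\geqslant
\let\eps\varepsilon

\title[Short proofs for even wheels and complete split graphs]{Short proofs of the convex hull
  theorems for quadratic functions on even wheels and complete split graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Harris and Kalinowski gave extended formulations for the convex hull of the graph of
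  $f(\vect x)=\sum_{ij\in E}x_ix_j$ on the unit cube, when $E$ is the edge set of an even wheel or
  of a complete split graph. We give short proofs of both theorems. For even wheels, one pass around
  the rim, moving weight from spokes to rim edges, replaces the original network flow argument and
  its case analysis. For complete split graphs, the clique inequalities bound the weight of a
  bipartite matching, and the required convex combination comes from the dual variables. The first
  proof also points to a graph on seven vertices which answers two questions of Harris and
  Kalinowski in the negative.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Linear relaxations of nonconvex quadratic programs are usually built by replacing each product
$x_ix_j$ with a new variable $y_{ij}$, and one would like to know when a given family of inequalities
in these variables is enough to convexify the objective. Let $G=(V,E)$ be a graph with
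$V=[n]=\{1,\dots,n\}$, and put
\[f(\vect x)=\sum_{ij\in E}x_ix_j,\qquad X(f)=\conv\{(\vect x,f(\vect x))\,:\,\vect x\in[0,1]^n\}.\]
We write $x(W)=\sum_{i\in W}x_i$, $y(F)=\sum_{ij\in F}y_{ij}$ and $a^+=\max\{0,a\}$, and $E^*(W)$ is
the set of all unordered pairs in $W\subseteq V$. Gupte, Kalinowski, Rigterink and
Waterer~\cite{GKRW} proposed to look for simple polytopes $P$ with $\pi[f](P)=X(f)$, where
$\pi[f](\vect x,\vect y)=(\vect x,y(E))$. The building blocks that matter here are the
\emph{McCormick inequalities}~\cite{McCormick}
\[(x_i+x_j-1)^+\leq y_{ij}\leq\min\{x_i,x_j\}\]
and Padberg's \emph{clique inequalities}~\cite{Padberg}
\[y(E^*(W))\geq\alpha x(W)-\binom{\alpha+1}{2}\qquad(W\subseteq V,\ \alpha=1,2,\dots).\]
They hold at all \emph{binary points}, by which we mean the points with $\vect x\in\{0,1\}^n$ and
$y_{ij}=x_ix_j$. Indeed, at such a point the slack in the clique inequality is $r(r-1)/2$ for the
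integer $r=x(W)-\alpha$.

Let $T(G)\subseteq[0,1]^{n+\lvert E\rvert}$ be defined by the McCormick inequalities for the edges of
$G$ and the inequalities $y_{ij}+y_{ik}+y_{jk}\geq x_i+x_j+x_k-1$ for its triangles (the case
$\lvert W\rvert=3$, $\alpha=1$). The wheel $W_{n-1}$ consists of the cycle $1,2,\dots,n-1$, called
the \emph{rim}, and the \emph{spokes} $in$, $i\in[n-1]$. The two main results of Harris and
Kalinowski are the following.

\begin{theorem}[{\cite[Theorem 2]{HK}}]\label{thm:wheels}
  If $G=W_{n-1}$ with $n-1$ even, then $\pi[f](T(G))=X(f)$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 3]{HK}}]\label{thm:split}
  Let $G$ consist of a clique $V_1=[m]$, an independent set $V_2=V\setminus V_1$, and all edges
  between $V_1$ and $V_2$. Then $\pi[f](P)=X(f)$, where $P$ is the set of all
  $(\vect x,\vect y)\in[0,1]^{n(n+1)/2}$ with
  \begin{align}
    y_{ij}&\geq x_i+x_j-1 && i\in V_1,\ j\in V_2,\label{eq:lower}\\
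    y_{ij}&\leq\min\{x_i,x_j\} && ij\in E^*(V),\label{eq:upper}\\
    y(E^*(V_1\cup S))&\geq\alpha x(V_1\cup S)-\binom{\alpha+1}{2}
          && S\subseteq V_2,\ \lvert S\rvert\leq m-1,\ \alpha\in[m-1].\label{eq:clique}
  \end{align}
\end{theorem}

Theorem~\ref{thm:split} builds on the treatment in~\cite{GKRW} of a complete graph with one edge
deleted. Like~\cite{GKRW,HK}, we follow Zuckerberg~\cite{Zuckerberg} in encoding convex combinations
by subsets of $[0,1)$. The little that we need of this method is in the next lemma, which is known
from~\cite{GKRW}. Let $\mu$ be Lebesgue measure, and let
$\vex(\vect x)=\min\{z\,:\,(\vect x,z)\in X(f)\}$ be the convex envelope of $f$.

\begin{lemma}\label{lem:criterion}
  If $X_1,\dots,X_n\subseteq[0,1)$ have measures $x_1,\dots,x_n$, then
  \begin{equation}\label{eq:sets}
    \Big(\vect x,\ \sum_{ij\in E}\mu(X_i\cap X_j)\Big)\in X(f).
  \end{equation}
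  If $P$ is the polytope in either theorem, and $\vex(\vect x)\leq y(E)$ for all
  $(\vect x,\vect y)\in P$, then $\pi[f](P)=X(f)$.
\end{lemma}
\begin{proof}
  Let $\vect\xi(t)\in\{0,1\}^n$ record which of the sets contain $t$. The point in~\eqref{eq:sets} is
  the average of $(\vect\xi(t),f(\vect\xi(t)))$ over $t\in[0,1)$, so it lies in $X(f)$.

  Rounding the coordinates of $\vect x$ independently at random shows that $(\vect x,f(\vect x))$ is
  a convex combination of images of binary points. These points lie in $P$, so
  $X(f)\subseteq\pi[f](P)$. Conversely, if $(\vect x,\vect y)\in P$, then $y(E)$ lies between
  $z=\vex(\vect x)$ and $z=\sum_{ij\in E}\min\{x_i,x_j\}$. Both values give $(\vect x,z)\in X(f)$,
  the second by~\eqref{eq:sets} with $X_i=[0,x_i)$. Hence $(\vect x,y(E))\in X(f)$.
\end{proof}

The only earlier proofs of the two theorems known to us are those in~\cite{HK}. They start from
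$\vect x$ alone, and produce optimal sets $X_i$ together with a matching lower bound for $y(E)$. For
wheels this involves an optimal family of triangles, Farkas' lemma, and an appendix which excludes
negative cycles in an auxiliary network. For split graphs it involves a perturbation argument and the
analysis of a greedy algorithm that maintains a partition of the vertices. We start instead from a
given point $(\vect x,\vect y)\in P$, correct $\vect y$ without increasing its total weight, and read
off the sets from the result. No optimal solution has to be identified.

Two other lines of work are related, although we use no result from them. Majorization, which enters
our second proof, was developed as a convexification tool by Kim, Tawarmalani and Richard~\cite{KTR}.
Wu, He and Tawarmalani~\cite{WHT} give a separation algorithm for the envelopes of functions which
become submodular when one variable is fixed, as the function of an even wheel does after every
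second rim variable is complemented.

Theorem~\ref{thm:wheels} is proved in Section~\ref{sec:wheels}, from Lemma~\ref{lem:criterion} alone.
Theorem~\ref{thm:split} is proved in Section~\ref{sec:split}, where the one result quoted without
proof is the duality theorem for weighted bipartite matching. Section~\ref{sec:conclusion} discusses
how far the argument for wheels extends.

\section{Even wheels: Proof of Theorem~\ref{thm:wheels}}\label{sec:wheels}
Fix $(\vect x,\vect y)\in T(G)$. For every $i\in[n-1]$ and every rim edge $ij$ we have
\begin{gather}
  (x_i+x_n-1)^+\leq y_{in}\leq\min\{x_i,x_n\},\label{eq:spoke}\\
  y_{ij}\geq(x_i+x_j-1)^+,\label{eq:rim}\\
  y_{ij}+y_{in}+y_{jn}\geq x_i+x_j+x_n-1.\label{eq:triangle}
\end{gather}
We show that these inequalities alone imply $\vex(\vect x)\leq y(E)$, so the upper bounds on the rim
variables may be forgotten. The point of the proof is that another of Padberg's triangle
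inequalities~\cite{Padberg}, which is not part of $T(G)$, can be had for free.

\begin{lemma}\label{lem:shift}
  Keeping $\vect x$ and $y(E)$ fixed and preserving \eqref{eq:spoke}--\eqref{eq:triangle}, we can
  change $\vect y$ so that every rim edge $ij$ satisfies
  \begin{equation}\label{eq:extra}
    y_{ij}\geq y_{in}+y_{jn}-x_n.
  \end{equation}
\end{lemma}
\begin{proof}
  Suppose that $\eps=y_{in}+y_{jn}-x_n-y_{ij}>0$ for a rim edge $ij$. By~\eqref{eq:spoke}
  and~\eqref{eq:rim},
  \begin{align*}
    y_{in}-\eps&=y_{ij}+x_n-y_{jn}\geq0,\\
    y_{in}-\eps&=y_{ij}+x_n-y_{jn}\geq(x_i+x_j-1)+x_n-x_j=x_i+x_n-1,\\
    y_{ij}+(y_{in}-\eps)+y_{jn}&=2y_{ij}+x_n\geq x_i+x_j+x_n-1.
  \end{align*}
  Let $ik$ be the other rim edge at $i$. Subtract $\eps$ from $y_{in}$ and add $\eps$ to $y_{ik}$.
  The three lines above show that~\eqref{eq:spoke} for $i$ and~\eqref{eq:triangle} for $ij$ still
  hold. The only other constraint containing $y_{in}$ is~\eqref{eq:triangle} for $ik$, whose
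  left-hand side is unchanged, and increasing $y_{ik}$ violates nothing. Now~\eqref{eq:extra} holds
  for $ij$. Since a spoke variable went down and a rim variable went up, \eqref{eq:extra} has not
  been lost for any edge. So it is enough to treat each rim edge once.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wheels}]
  Take $\vect y$ as in Lemma~\ref{lem:shift}. We arrange the sets as in the proof
  of~\cite[Lemma~5]{HK}. Let $X_n=[0,x_n)$. For $i\in[n-1]$, let $X_i$ consist of an interval of
  length $y_{in}$ in $[0,x_n)$ and an interval of length $x_i-y_{in}$ in $[x_n,1)$; these fit
  by~\eqref{eq:spoke}. Put both intervals as far left as possible if $i$ is odd, and as far right as
  possible if $i$ is even. Then $\mu(X_i)=x_i$ and $\mu(X_i\cap X_n)=y_{in}$.

  Since $n-1$ is even, the ends of a rim edge $ij$ have different parity. Therefore
  \[\mu(X_i\cap X_j)=a^++b^+=\max\{0,\ a+b,\ b,\ a\},\]
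  where $a=y_{in}+y_{jn}-x_n$ and $b=(x_i-y_{in})+(x_j-y_{jn})-(1-x_n)$. Each of the four terms is at
  most $y_{ij}$: the first two by~\eqref{eq:rim}, the third by~\eqref{eq:triangle}, and the last
  by~\eqref{eq:extra}. Thus $\vex(\vect x)\leq\sum_{ij\in E}\mu(X_i\cap X_j)\leq y(E)$, and
  Lemma~\ref{lem:criterion} applies.
\end{proof}

\section{Complete split graphs: Proof of Theorem~\ref{thm:split}}\label{sec:split}
We use two classical facts. The first is from~\cite{Egervary}; see
also~\cite[Theorem~17.1]{Schrijver}.

\begin{egervary}
  For every real matrix $(a_{kj})$ there are numbers $c_k,d_j\geq0$ with $c_k+d_j\geq a_{kj}$ for
  all $k,j$, and a possibly empty set $M$ of positions, no two in the same row or column, such that
  $\sum_kc_k+\sum_jd_j=\sum_{(k,j)\in M}a_{kj}$.
\end{egervary}

\noindent This is usually stated for nonnegative matrices. For the form above, apply it to
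$(a_{kj}^+)$ and drop the positions with $a_{kj}<0$ from $M$. The second fact is from~\cite{Rado}.

\begin{rado}
  Let $p_1\geq\dots\geq p_m$, and let $\vect u\in\reals^m$ satisfy
  $u(A)\leq p_1+\dots+p_{\lvert A\rvert}$ for all $A\subseteq[m]$, with equality for $A=[m]$. Then
  $\vect u$ is a convex combination of permutations of $\vect p$.
\end{rado}
\begin{proof}
  Otherwise some linear form $\sum_i\lambda_iu_i$ is larger at $\vect u$ than at every permutation of
  $\vect p$. After permuting the coordinates of $\vect u$ we may assume
  $\lambda_1\geq\dots\geq\lambda_m$. But then
  $\sum_i\lambda_i(p_i-u_i)=\sum_{k<m}(\lambda_k-\lambda_{k+1})\sum_{i\leq k}(p_i-u_i)\geq0$.
\end{proof}

Fix $(\vect x,\vect y)\in P$. Put $s=x(V_1)$, and for $j\in V_2$ put
\[w_j=\sum_{i\in V_1}y_{ij},\qquad g_j(k)=s-w_j-k(1-x_j).\]
Given numbers $d_j\geq0$ for $j\in V_2$, we define
\[\tau(k)=\max\big(\{0,\ s-k\}\cup\{g_j(k)-d_j\,:\,j\in V_2\}\big).\]
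We will construct sets in which the edges inside $V_1$ contribute $\tau(1)+\dots+\tau(m-1)$ and the
edges at $j\in V_2$ contribute at most $w_j+d_j$. So $d_j$ is weight moved from the clique to the edges
at $j$, and the next lemma says that the clique can afford it.

\begin{lemma}\label{lem:budget}
  The numbers $d_j\geq0$ can be chosen so that
  \[\sum_{k=1}^{m-1}\tau(k)+\sum_{j\in V_2}d_j\leq y(E^*(V_1)).\]
\end{lemma}
\begin{proof}
  Apply Egerv\'ary's theorem to $a_{kj}=g_j(k)-(s-k)^+$, where $k\in[m-1]$ and $j\in V_2$. Then
  $\tau(k)\leq(s-k)^++c_k$ for $k\in[m-1]$. Write $M=\{(k_j,j)\,:\,j\in S\}$, and let $I$ consist of
  the distinct numbers $k_j$ and all other $k\in[m-1]$ with $k<s$. The left-hand side in the lemma is
  at most
  \begin{equation}\label{eq:matching}
    \sum_{k=1}^{m-1}(s-k)^++\sum_{(k,j)\in M}a_{kj}=\sum_{k\in I}(s-k)+\sum_{j\in S}(k_jx_j-w_j).
  \end{equation}
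  If $k\in I$, $k\geq2$ and $k-1\notin I$, replace $k$ by $k-1$, both in $I$ and among the $k_j$.
  This adds $1$ or some $1-x_j\geq0$ to the right-hand side of~\eqref{eq:matching}. So it suffices to
  bound that side when $I=[\alpha]$, where $\lvert S\rvert\leq\alpha\leq m-1$. For $\alpha=0$ it is
  zero. For $\alpha\geq1$, inequality~\eqref{eq:clique} reads
  \[y(E^*(V_1))+y(E^*(S))\geq\sum_{k=1}^{\alpha}(s-k)+\sum_{j\in S}(\alpha x_j-w_j).\]
  As in~\cite{HK}, we remove the non-edges by means of~\eqref{eq:upper}. Using $y_{jl}\leq x_j$ for
  all $j,l\in S$ with $k_j<k_l$ gives $y(E^*(S))\leq\sum_{j\in S}(\alpha-k_j)x_j$. Subtracting this,
  we find that $y(E^*(V_1))$ is at least the right-hand side of~\eqref{eq:matching}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
  Choose the $d_j$ by Lemma~\ref{lem:budget}, and set $p_k=\tau(k-1)-\tau(k)$ for $k\in[m]$. The
  function $\tau$ is a maximum of affine functions with slopes in $[-1,0]$, and $\tau(0)=s$. Hence
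  \[1\geq p_1\geq\dots\geq p_m\geq0\qquad\text{and}\qquad p_1+\dots+p_k=s-\tau(k).\]
  Let $A\subseteq V_1$ and $k=\lvert A\rvert$. By~\eqref{eq:lower} and $\vect y\geq\vect 0$ we have
  $w_j\geq x(A)-k(1-x_j)$, that is, $g_j(k)\leq s-x(A)$. The numbers $0$ and $s-k$ are also at most
  $s-x(A)$, so $0\leq\tau(k)\leq s-x(A)$. It follows that $\tau(m)=0$ and that
  $x(A)\leq p_1+\dots+p_k$, with equality for $A=V_1$. By Rado's theorem, $(x_1,\dots,x_m)$ is a
  convex combination of permutations of $\vect p$. As $\vex$ is convex, and symmetric in its first
  $m$ arguments,
  \[\vex(\vect x)\leq\vex(p_1,\dots,p_m,x_{m+1},\dots,x_n).\]

  To bound the right-hand side, take $X_i=[0,p_i)$ for $i\in V_1$ and $X_j=[1-x_j,1)$ for $j\in V_2$.
  The edges inside $V_1$ contribute
  \[\sum_{1\leq k<i\leq m}\mu(X_k\cap X_i)=\sum_{k=1}^{m-1}(p_{k+1}+\dots+p_m)=\sum_{k=1}^{m-1}\tau(k).\]
  For $j\in V_2$, let $k\in\{0,\dots,m\}$ be the number of indices $i$ with $p_i>1-x_j$. The edges at
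  $j$ contribute
  \[\sum_{i=1}^k(p_i+x_j-1)=s-\tau(k)-k(1-x_j)=w_j+g_j(k)-\tau(k)\leq w_j+d_j.\]
  By~\eqref{eq:sets} and Lemma~\ref{lem:budget},
  \[\vex(\vect x)\leq\sum_{k=1}^{m-1}\tau(k)+\sum_{j\in V_2}(w_j+d_j)
    \leq y(E^*(V_1))+\sum_{j\in V_2}w_j=y(E),\]
  and Lemma~\ref{lem:criterion} applies.
\end{proof}

\begin{example}
  The corrections $d_j$ cannot be omitted. Let $m=3$, $n=4$ and $\vect x=(1/2,1/2,1/2,1/2)$, with
  $y_{12}=y_{13}=y_{23}=1/3$ and $y_{14}=y_{24}=y_{34}=0$. This point is in $P$, and
  $g_4(k)=(3-k)/2$. For $d_4=0$ we would get $\tau(1)+\tau(2)=3/2>y(E)$. For $d_4=1/2$ we get
  $\vect p=(1,1/2,0)$, and the clique and the edges at vertex $4$ contribute $1/2$ each, for a total
  of $y(E)=1$.
\end{example}

\section{Conclusion}\label{sec:conclusion}
The proof in Section~\ref{sec:wheels} gives more than Theorem~\ref{thm:wheels}. Let $G$ arise from a
bipartite graph $H$ on $[n-1]$ by joining a new vertex $n$ to all others. If every edge of $H$ has an
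end of degree at most two in $H$, then $\pi[f](T(G))=X(f)$. To see this, let $i$ be such an end in the
proof of Lemma~\ref{lem:shift}. If there is no second edge $ik$ in $H$, only decrease $y_{in}$, which
lowers $y(E)$ and so does no harm. The two colour classes of $H$ then take the place of the odd and
the even vertices.

Harris and Kalinowski asked whether $\pi[f](T(G))=X(f)$ holds for every bipartite $H$, and whether it
holds for every $2$-tree $G$ \cite[Problems 4 and 5]{HK}. The smallest tree that violates our degree
condition shows that both answers are negative.

\begin{example}
  Let $H$ have the edges $12$, $13$, $14$, $25$, $26$, and let $n=7$. Then $G$ is a $2$-tree: it is
  obtained from the triangle $127$ by attaching $3$ and $4$ to the edge $17$, and $5$ and $6$ to the
  edge $27$. Put $x_i=1/2$ for all $i$, $y_{17}=y_{27}=1/2$, and $y_{ij}=0$ on the other edges. Every
  triangle contains $17$ or $27$, so this point lies in $T(G)$, and $y(E)=1$. However,
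  \eqref{eq:triangle} and~\eqref{eq:extra} hold at all binary points. Adding~\eqref{eq:triangle} for
  $13$, $14$, $25$, $26$ to~\eqref{eq:extra} for $12$ shows that
  \[z\geq2x_1+2x_2+x_3+x_4+x_5+x_6+3x_7-4\]
  is valid for $X(f)$. At our point the right-hand side is $3/2$, so $(\vect x,1)\notin X(f)$.
\end{example}

This leaves the following special case of~\cite[Problem 2]{HK}.

\begin{problem}
  For which bipartite graphs $H$ does the graph $G$ obtained by adding a universal vertex satisfy
  $\pi[f](T(G))=X(f)$?
\end{problem}

\end{document}
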